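# Exact relaxation of planar topology and orientation optimization for one anisotropic material, with application to lamellar diblock copolymers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stiffest planar microstructures, under a single load, that can be made of void and of one linearly elastic material whose orientation is chosen freely at each point. The formula holds for every positive definite stiffness tensor, every average stress and every porosity. It requires only the least eigenvalue of a one-parameter family of $3\times3$ matrices and one quadrature. As a consequence we obtain the exact relaxation of the planar minimum compliance problem in which topology and orientation are optimized together. The bound is reached by a laminate of infinite rank. For biaxial stresses and positive porosity, under an explicit nondegeneracy condition, no laminate of finite rank reaches it. In three dimensions we find the maximal bulk modulus, at every porosity, for transversely isotropic materials that satisfy explicit inequalities. These include all lamellae of isotropic phases with a common Poisson ratio. Above a critical porosity, hollow spheres with concentric layers are optimal.

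## 1. Introduction

Minimum compliance topology optimization (TopOpt) looks for the stiffest body that can be built with a given amount of material. The problem usually has no classical solution, because finer designs perform better. To find its true optimal value one must know the least elastic energy that a porous microstructure can store under a given average stress.

For an isotropic material in the plane the answer is classical [1–4]. Let $\mathbb S$ be the compliance tensor, $E$ the Young modulus and $m$ the porosity. Under a stress $\tau$ with eigenvalues $\tau_1,\tau_2$, the least complementary energy is

$$\mathbb S\tau:\tau+\frac1E\,\frac{m}{1-m}\,(|\tau_1|+|\tau_2|)^2, \tag{1}$$

and a laminate of rank two attains it. This formula is the basis of the homogenization method in planar shape optimization.

### 1.1. TopOpt of an orientable anisotropic material

When the material is anisotropic, its orientation is a second design variable. The best orientation of an orthotropic material under a uniform stress was studied in [5]. However, the orientation can also oscillate on fine scales. The relevant microstructures are therefore *porous polycrystals*.

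For planar polycrystals without pores, sharp bounds on the bulk and shear moduli were obtained in [6] (see also [7]). The bulk modulus in three dimensions was treated in [8]. In [9], light structures with a general Hooke's law were studied by means of an implicit relaxation formula.

The results closest to ours concern planar conductivity. In [10–13], quasiconformal mappings and Astala's area distortion theorem were used to derive optimal bounds for mixtures of rotatable phases with prescribed volume fractions. Power laws such as (10) below occur in that theory. Its extremal geometries are related to the sphere assemblages of [14] and to the staircase laminates of [15], and our constructions follow both.

To our knowledge, no counterpart of (1) was known for a general orientable material. We also know of no earlier sharp bound on the bulk modulus of porous polycrystals of a lamellar material in three dimensions.

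### 1.2. TopOpt of self-assembling materials

Regazzoni, Parolini and Verani [16] proposed to build optimized bodies from diblock copolymers, which self-assemble into lamellae and other periodic patterns. They optimize the placement and the orientation of the patterns, and they prove existence of solutions once a filter has imposed a minimal length scale. In their computations the beams are made of aligned lamellae, while the junctions use a different, isotropic pattern. This raises a basic question: how stiff can a body made of lamellae and void be, in particular where the stress is biaxial?

We answer this question in the plane, for a single load and an arbitrary anisotropic material (Theorems 1 and 2). In three dimensions we answer it for hydrostatic stress and a class of materials that contains the lamellae of the phases used in [16] (Theorem 3). Mixtures of several different solid materials are not treated.

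The usual translation method compares the material with one isotropic medium. Our proofs compare it with a whole family of such media, and the member used at each point depends on the local field. The passage from one member to the next is controlled by truncated null Lagrangians, of the kind introduced by Šverák [17].

### 1.3. Outline

Section 2 formulates the optimization problems and states the planar results. Section 3 states the three-dimensional result. Section 4 applies both to lamellar copolymers, and Section 5 contains final remarks. The proofs of the theorems are given in the appendices.

## 2. Continuous optimization problems

### 2.1. The cell problem

Let $d\in\{2,3\}$. Let $\mathbb E$ be a positive definite stiffness tensor acting on symmetric $d\times d$ matrices, and let $\mathbb S=\mathbb E^{-1}$. We write $\mathbb E_R$ and $\mathbb S_R$ for the tensors rotated by $R\in SO(d)$, and $|\sigma|^2=\sigma:\sigma$.

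A *design* is a pair of measurable functions $(\chi,R)$ with values in $\{0,1\}\times SO(d)$. The solid is the set $\{\chi=1\}$. We denote by $\langle\cdot\rangle$ the average over the periodicity cell $(0,1)^d$, so that the porosity of a periodic design is $m=1-\langle\chi\rangle$.

A *stress field* is a periodic, symmetric, divergence-free $L^2$ field. It is *admissible* for a design if it vanishes where $\chi=0$. For $0\le m<1$ we set

$$g(\tau,m)=\inf\big\{\langle \mathbb S_R\sigma:\sigma\rangle:\ (\chi,R)\text{ has porosity }m,\ \sigma\text{ is admissible},\ \langle\sigma\rangle=\tau\big\}.$$

We also set $g(0,1)=0$ and $g(\tau,1)=+\infty$ for $\tau\ne0$.

A *state* is a triple $(\tau,m,J)$ of average stress, porosity and energy. The *pure states* are the void $(0,1,0)$ and the solid states $(\tau,0,\mathbb S_R\tau:\tau)$. A *lamination* is a convex combination of two states whose stresses differ by a singular matrix. A *finite laminate* is a state obtained from pure states by finitely many laminations.

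### 2.2. The optimal bound in the plane

Let $d=2$. The material enters the result only through the function

$$e(t)=\min_{|\sigma|=1}\big(\mathbb S\sigma:\sigma-2t\det\sigma\big),\qquad t\in\mathbb R,$$

which is the least eigenvalue of a symmetric $3\times3$ matrix. This function is concave and $1$-Lipschitz, it is positive at $0$, and it tends to $-\infty$ as $|t|\to\infty$. It has a unique maximum point $t_0$ (Lemma 2).

For a sign $\varsigma=\pm1$ we put

$$a(t)=e(t_0+\varsigma t),\qquad 0\le t<T,$$

where $T$ is the positive zero of $t\mapsto e(t_0+\varsigma t)$. We denote by $a'$ the left derivative, with the convention $a'(0)=0$, and we define

$$\kappa(t)=\sqrt{\frac{1+a'(t)}{1-a'(t)}},\qquad M(t)=\exp\int_0^t\frac{1-\sqrt{1-a'^2}}{a}. \tag{2}$$

The function $\kappa$ is nonincreasing, $M$ is nondecreasing, and $\kappa(0)=M(0)=1$. Finally, let

$$\mathcal I(m)=\{t\in[0,T):\ mM(t)\le\kappa(t)\}.$$

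If $m<1$, then $mM<1$ on $\mathcal I(m)$, because $\kappa(t)=1$ implies $M(t)=1$.

**Theorem 1.** *Let $d=2$ and let $\mathbb E$ be any positive definite stiffness tensor. Let $0\le m<1$, let $\tau$ be symmetric, and choose $\varsigma$ with $\varsigma\det\tau\ge0$. Then*

$$g(\tau,m)=\sup_{t\in\mathcal I(m)}\left\{a(t)|\tau|^2+2(t_0+\varsigma t)\det\tau+a(t)\frac{mM(t)}{1-mM(t)}(|\tau_1|+|\tau_2|)^2\right\}. \tag{3}$$

*The state $(\tau,m,g(\tau,m))$ is a limit of finite laminates. If $m>0$ and $\tau\ne0$, the supremum is attained at a point $t$ such that*

$$\kappa(t+)\le 1-\frac{2\min(|\tau_1|,|\tau_2|)}{|\tau_1|+|\tau_2|}\,\big(1-mM(t)\big)\le\kappa(t). \tag{4}$$

**Remark 1.** For an isotropic material $a(t)=1/E-t$. Hence $\mathcal I(m)=\{0\}$ when $m>0$, and (3) reduces to (1). For a general material, translation by the determinant gives the expression in (3) with $M$ replaced by $1$. The factor $M$, which amplifies the porosity, is what that method misses.

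Unlike in the isotropic case, infinitely many laminations can be necessary.

**Proposition 1.** *Let $d=2$. Suppose that $e$ is differentiable at $t_0$, that $\det\tau\ne0$ and that $0<m<1$. Then every finite laminate $(\tau,m,J)$ satisfies $J>g(\tau,m)$.*

Both results are proved in Appendix B.

### 2.3. Relaxation and existence of solutions

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, clamped on a part $\Gamma_D$ of its boundary of positive length. Let the load $l$ be a continuous linear form on $H^1_{\Gamma_D}(\Omega;\mathbb R^2)$. The stresses in equilibrium with the load form the set

$$\Sigma=\Big\{\sigma\in L^2(\Omega;\mathbb R^{2\times2}_{\rm sym}):\ \int_\Omega\sigma:\nabla^{\rm s}v=l(v)\ \ \forall v\in H^1_{\Gamma_D}\Big\}.$$

As is usual in TopOpt, we fill the void with a weak material, whose stiffness is $\delta$ times the identity. The compliance of a design on $\Omega$ is then

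$$\mathcal J_\delta(\chi,R)=\min_{\sigma\in\Sigma}\int_\Omega\Big(\chi\,\mathbb S_R\sigma:\sigma+\frac{1-\chi}{\delta}|\sigma|^2\Big).$$

**Theorem 2.** *For every positive definite $\mathbb E$ and every $0<V\le|\Omega|$,*

$$\lim_{\delta\to0}\ \inf_{(\chi,R):\,\int_\Omega\chi\le V}\mathcal J_\delta(\chi,R)=\min\Big\{\int_\Omega g(\sigma,m):\ \sigma\in\Sigma,\ m\in L^\infty(\Omega;[0,1]),\ \int_\Omega(1-m)\le V\Big\},$$

*where $g$ is given by (3) for $m<1$. The minimum on the right is attained.*

Thus the orientation disappears from the relaxed problem, and no filter is needed for existence. The proof is given in Appendix C.

## 3. The maximal bulk modulus in three dimensions

Let $d=3$. We define the bulk modulus of a periodic design by

$$k^*=\frac19\inf_{v\in H^1_{\rm per}}\big\langle\chi\,\mathbb E_R(I+\nabla^{\rm s}v):(I+\nabla^{\rm s}v)\big\rangle .$$

This is the usual bulk modulus when the homogenized tensor is isotropic or cubic. We do not assume either symmetry.

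Let $\mathbb E$ be transversely isotropic about the third axis, with Voigt constants $C_{ij}$. Put $A=C_{11}+C_{12}$, $B=C_{13}$ and $C=C_{33}$. We assume that

$$-\frac C2<B<C,\qquad A>B+C,\qquad \frac{AC-2B^2}{2(C+2B)}\ge\max(C_{44},C_{66}). \tag{5}$$

Define

$$\gamma=\sqrt{1+8(A-B)/C},\qquad p=\tfrac12C(\gamma-1)+2B,\qquad q=\tfrac12C(\gamma+1)-2B.$$

By (5) we have $\gamma>3$, $p>C+2B>0$ and $q>0$. Therefore

$$k_\circ(m)=\frac{pq\,(1-m^{\gamma/3})}{3\,(q+p\,m^{\gamma/3})} \tag{6}$$

is decreasing, and there is exactly one $m_c\in(0,1)$ with $3k_\circ(m_c)=C+2B$. Let

$$k(m)=\begin{cases}k_\circ(m), & m_c\le m<1,\\[1mm] \dfrac{C+2B}{3}+\dfrac29(A-B-C)\Big(1-\dfrac m{m_c}\Big), & 0\le m\le m_c.\end{cases} \tag{7}$$

**Theorem 3.** *Let $\mathbb E$ be positive definite and transversely isotropic, and assume (5). For $0\le m<1$, the supremum of $k^*$ over all designs of porosity $m$ is $k(m)$, and $g(I,m)=1/k(m)$.*

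*For $m\ge m_c$ these values are approached by packings of hollow spheres in which the material axis is radial. For $m<m_c$ they are approached by laminating the packing of porosity $m_c$ with the pure material.*

Such packings descend from those of [14,18,19]. The new assertion is that no geometry and no orientation field does better. The proof is given in Appendix D.

## 4. An application: TopOpt of lamellar copolymers

### 4.1. Orthotropic materials

Let $d=2$ and suppose that

$$\mathbb S\sigma:\sigma=S_{11}\sigma_{11}^2+S_{22}\sigma_{22}^2+2S_{12}\sigma_{11}\sigma_{22}+S_{66}\sigma_{12}^2,\qquad S_{66}+2S_{12}\ge2\sqrt{S_{11}S_{22}}. \tag{8}$$

**Corollary 1.** *Assume (8) and $K:=\sqrt{S_{22}/S_{11}}>1$. Then $t_0=S_{12}$, and the quantities in (3) are parametrized by $u\in[0,1/K)$ as follows:*

$$t=\frac{(S_{22}-S_{11})u}{1-u^2},\quad a=\frac{S_{11}-u^2S_{22}}{1-u^2},\quad \kappa=\frac{1-u}{1+u},\quad M=\kappa\Big(\frac{1+Ku}{1-Ku}\Big)^{1/K}. \tag{9}$$

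*In particular, for hydrostatic stress and for pure shear, and for $0<m<1$,*

$$g\big(\operatorname{diag}(1,\varsigma),m\big)=2\varsigma S_{12}+2\sqrt{S_{11}S_{22}}\;\frac{1+m^K}{1-m^K}. \tag{10}$$

*The function $e$ is differentiable at $t_0$, so Proposition 1 applies. The optimal laminates use only the two orientations aligned with the principal axes of $\tau$.*

*Proof.* The form $\mathbb S\sigma:\sigma-2(S_{12}+z)\det\sigma$ splits into a block in $(\sigma_{11},\sigma_{22})$ and a term in $\sigma_{12}$. The least eigenvalue of the block is even and $1$-Lipschitz in $z$, and it vanishes at $z=\pm\sqrt{S_{11}S_{22}}$. By (8), the eigenvalue associated with $\sigma_{12}$ is at least $\sqrt{S_{11}S_{22}}+z$. Hence the block determines $e$ between these two zeros, and $e$ is smooth there.

For $z=\varsigma t$ the eigenvector is $\operatorname{diag}(1,\varsigma u)$, where $a=S_{11}-tu$ and $ua=uS_{22}-t$. This gives $t$ and $a$ in (9), and $a'=-2u/(1+u^2)$. Then (2) gives $\kappa$ and

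$$\frac{d\log M}{du}=\frac{2u^2(K^2-1)}{(1-u^2)(1-K^2u^2)}=\frac2{1-K^2u^2}-\frac2{1-u^2}.$$

If $|\tau_1|=|\tau_2|=1$, condition (4) reads $mM=\kappa$, that is, $Ku=(1-m^K)/(1+m^K)$. The expression in (3) then equals $2\varsigma S_{12}+2t+2a/u=2\varsigma S_{12}+2S_{11}/u$, which is (10). Finally, the construction of Appendix B uses only the eigenvectors above, and these are diagonal in the material frame. ∎

### 4.2. Homogenized lamellae

In [16] a copolymer pattern is a locally isotropic medium whose Lamé moduli depend on the order parameter. In a lamellar pattern the moduli $\lambda,\mu$ are periodic functions of the last coordinate. We allow any bounded profile for which the local stiffness is uniformly positive definite. This includes sharp and diffuse interfaces.

**Proposition 2.** *For $d=2$, every homogenized lamellar tensor satisfies (8). For $d=3$, it satisfies (5) if the Poisson ratio is constant and $\mu$ is not constant.*

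*Proof.* We use the classical layering formulas [20]. Put $H=\lambda+2\mu$, $b=\langle\lambda/H\rangle$ and $G=\langle1/\mu\rangle^{-1}$.

For $d=2$, let $E_1=\langle4\mu(\lambda+\mu)/H\rangle$. Then

$$S_{11}=1/E_1,\quad S_{12}=-b/E_1,\quad S_{22}=\langle1/H\rangle+b^2/E_1,\quad S_{66}=1/G.$$

Since $\langle\mu-G\rangle=\langle(\mu-G)^2/\mu\rangle$ and $H>\mu$, we have

$$E_1-4Gb-4G^2\langle1/H\rangle=4\Big\langle(\mu-G)^2\Big(\frac1\mu-\frac1H\Big)\Big\rangle\ge0.$$

This implies $S_{66}+2S_{12}>0$. After division by $E_1G^2$ it becomes $(S_{66}+2S_{12})^2\ge4S_{11}S_{22}$.

For $d=3$ and a constant Poisson ratio, $\lambda/H=b\in(-\frac12,1)$, and

$$C=\frac{2G}{1-b},\quad B=bC,\quad A-\frac{2B^2}{C}=2(1+2b)\langle\mu\rangle,\quad C_{44}=G,\quad C_{66}=\langle\mu\rangle.$$

The last quotient in (5) therefore equals $\langle\mu\rangle$, which exceeds $G$. Moreover $A-B-C=2(1+2b)(\langle\mu\rangle-G)>0$. ∎

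The two phases in the computations of [16] have the same Poisson ratio. Theorem 3 therefore applies to their lamellae, at every composition and every stiffness contrast.

## 5. Conclusions

We have found the optimal energy bound for planar porous polycrystals of an arbitrary elastic material under one load. It gives the exact relaxation of simultaneous topology and orientation optimization. In three dimensions we have found the maximal bulk modulus under assumption (5). For lamellae with a constant Poisson ratio and porosity at least $m_c$, hollow multilamellar spheres are the stiffest possible arrangement under pressure.

The present results do not cover several loads, several different solid materials, or nonhydrostatic stresses in three dimensions.

## Appendix A. Realization of laminates

We call a state $(\tau,m,J)$ *attainable* if, for every bounded open set $U$ and every $\varepsilon>0$, there are a design on $U$ and a symmetric field $\sigma\in L^2(U)$ such that:

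- $\sigma-\tau$, extended by zero, is divergence-free in $\mathbb R^d$, and thus has mean zero;
- $\sigma=0$ where $\chi=0$;
- the porosity in $U$ is within $\varepsilon$ of $m$, and the mean of $\mathbb S_R\sigma:\sigma$ over $U$ is at most $J+\varepsilon$.

The following lemma is standard.

**Lemma 1.** *The attainable states form a closed set that contains the pure states. This set is stable under rotations of $\tau$, under $(\tau,m,J)\mapsto(c\tau,m,c^2J)$ and under lamination. If $(\tau,m',J)$ is attainable and $m<m'$, then $g(\tau,m)\le J$.*

*Proof.* For the last claim, take $U=(0,1)^d$ and fill the excess void with unstressed solid. Of the other claims, only stability under lamination needs proof.

Let $\tau=\alpha\tau'+(1-\alpha)\tau''$ with $\tau'-\tau''=\sum_i c_i\,f_i\otimes f_i$, where the unit vectors $f_i$ are orthogonal to a unit vector $n$. For every function $\varphi$, the field

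$$\sigma=\tau+\sum_ic_i\big[\partial_n^2\varphi\;f_i\otimes f_i-\partial_n\partial_{f_i}\varphi\,(f_i\otimes n+n\otimes f_i)+\partial_{f_i}^2\varphi\;n\otimes n\big]$$

is divergence-free. Take $\varphi=\eta(x)j^{-2}\psi(j\,x\cdot n)$. Here $\psi$ is periodic, and $\psi''$ equals $1-\alpha$ and $-\alpha$ on intervals of relative lengths $\alpha$ and $1-\alpha$. The cutoff $\eta\in C_c^\infty(U;[0,1])$ equals $1$ on an open set of almost full measure.

For large $j$, the field $\sigma$ is bounded independently of $\eta$. It equals $\tau'$ and $\tau''$ on open sets whose relative measures are close to $\alpha$ and $1-\alpha$. In these two sets insert fields and designs that realize the two states. Fill the remainder with solid. ∎

For a finite laminate, this construction produces uniformly bounded stress fields. Their distributions converge to the atomic measure carried by the pure stresses of the laminate.

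## Appendix B. Proofs of Theorem 1 and Proposition 1

Fix $\varsigma$. For a symmetric matrix $\sigma$ with eigenvalues $\sigma_1,\sigma_2$, put

$$P(\sigma)=|\sigma_1+\varsigma\sigma_2|,\qquad \lambda_{1,2}(\sigma)=\tfrac12\big(|\sigma_1+\varsigma\sigma_2|\pm|\sigma_1-\varsigma\sigma_2|\big).$$

Then $P=\lambda_1+\lambda_2$ is a seminorm and $\lambda_1\lambda_2=\varsigma\det\sigma$. If $\varsigma\det\sigma\ge0$, the numbers $\lambda_1\ge\lambda_2$ are the absolute values of the eigenvalues.

For a stress field, $\operatorname{cof}\sigma$ is a gradient. Hence $\langle\det\sigma\rangle=\det\langle\sigma\rangle$.

Set $r=(1-\kappa)/2$ and $h(t)=2(\varsigma t_0+t-a(t))$. The function $r$ is nondecreasing, with values in $[0,\frac12]$ and $r(0)=0$. By (2), almost everywhere,

$$h'=\frac{2}{r^2+(1-r)^2}>0,\qquad a'=-r(1-r)h',\qquad \frac{M'}M=\frac{r^2h'}a. \tag{11}$$

In this notation, the expression in braces in (3) is

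$$G_t(\tau,m)=h(t)\,\varsigma\det\tau+\frac{a(t)P(\tau)^2}{1-mM(t)}.$$

### B.1. Two lemmas

**Lemma 2.** *The maximum point of $e$ is unique, so that $r(t)>0$ for $t>0$. For all $\sigma$, $R$ and $t\in[0,T)$,*

$$\mathbb S_R\sigma:\sigma\ge a(t)P(\sigma)^2+h(t)\,\varsigma\det\sigma. \tag{12}$$

*If $\varrho\in[r(t),r(t+)]$, each of the matrices $\operatorname{diag}(1-\varrho,\varsigma\varrho)$ and $\operatorname{diag}(\varrho,\varsigma(1-\varrho))$ gives equality for some $R$.*

*Proof.* Inequality (12) restates the definition of $e$.

The one-sided derivatives of $e$ at a point are the extreme values of $-2\det\sigma$ on the set of minimizers. This set is the unit sphere of an eigenspace, so it is connected after $\sigma$ is identified with $-\sigma$. Hence $-2\det\sigma$ also takes every intermediate value on it.

For $\varrho\in[r(t),r(t+)]$, there is therefore a minimizer at $t_0+\varsigma t$ with

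$$2\varsigma\det\sigma=\frac{2\varrho(1-\varrho)}{\varrho^2+(1-\varrho)^2}.$$

For $t=0$ we have used that $0$ lies between the one-sided derivatives at $t_0$. Both matrices in the statement are real multiples of rotations of this minimizer.

Finally, suppose that $e$ is constant on an interval. A minimizer $\sigma$ at an interior point has $\det\sigma=0$, so it is a minimizer on the whole interval. The equation $\mathbb S\sigma-t\operatorname{cof}\sigma=e\sigma$ for two values of $t$ then gives $\sigma=0$, a contradiction. ∎

For $s\ge0$ define

$$N_s(\sigma)=(s-\lambda_2)_+\,(\lambda_1-s).$$

The next inequality belongs to the same family as the quasiconvexity of Šverák's function [21] and of Székelyhidi's separating functions on symmetric matrices [22]. We claim no novelty for it. We give a direct proof, which uses the injectivity argument of Faraco and Székelyhidi [23].

**Lemma 3.** *If $\sigma$ is a stress field and $P(\langle\sigma\rangle)\ge2s$, then $\langle N_s(\sigma)\rangle\ge0$.*

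*Proof.* The case $s=0$ is trivial. By scaling and by continuity in $s$, we may assume that $s=1$ and $P(\langle\sigma\rangle)>2$.

Write $\operatorname{cof}\sigma=\nabla u$, where $u:\mathbb C\to\mathbb C$ is the sum of a linear map and a periodic $H^1$ map. If $\varsigma=-1$, replace $u$ by $\bar u$. With $p=u_z$ and $q=u_{\bar z}$, we then have $\lambda_{1,2}=|p|\pm|q|$ and $|\langle p\rangle|>1$.

*An auxiliary map.* Fix $0<k<1$ and let

$$\mathcal H(x,\zeta)=k\,\frac{q(x)}{|q(x)|}\min\{|q(x)|,(|\zeta|-1)_+\},$$

with $\mathcal H=0$ where $q=0$. This function is $k$-Lipschitz in $\zeta$. The periodic Beurling transform $\mathcal B$ annihilates constants and sends $f_{\bar z}$ to $f_z$ for periodic $f$. It is an $L^2$ isometry on functions of mean zero. By the contraction principle, the equation $\omega=\mathcal H(\cdot,\langle p\rangle+\mathcal B\omega)$ has a periodic solution in $L^2$. Hence there is a map

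$$v=\langle p\rangle z+\langle\omega\rangle\bar z+\text{periodic}$$

in $H^1_{\rm loc}$ with $v_{\bar z}=\omega=\mathcal H(\cdot,v_z)$.

*The map $v$ is expanding.* For $|\alpha|\le1$ we have $|\omega|\le k|v_z-\alpha|$. Thus $v-\alpha z$ is quasiregular, and in particular continuous and differentiable almost everywhere [24]. Parseval's identity gives

$$\langle|\omega|^2\rangle\le k^2\big(|\langle p\rangle-\alpha|^2+\langle|\omega|^2\rangle-|\langle\omega\rangle|^2\big),$$

and therefore $|\langle\omega\rangle|\le k|\langle p\rangle-\alpha|$. So $v-\alpha z$ is a bounded perturbation of a linear map with positive determinant. It is thus proper and of degree one.

By Stoïlow's factorization [24], $v-\alpha z$ is an entire function composed with a quasiconformal homeomorphism of $\mathbb C$. That entire function is proper and of degree one, hence affine. So $v-\alpha z$ is injective for every $|\alpha|\le1$. This means that $|v(x)-v(x')|>|x-x'|$ for $x\neq x'$. Consequently

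$$\beta:=|v_z|-1\ge0\quad\text{almost everywhere.}$$

*Comparison of $u$ and $v$.* Since $(u-v)_z$ has mean zero, Parseval's identity gives

$$\langle|q-\omega|^2-|p-v_z|^2\rangle\ge0.$$

Put $b=|p|-1$. Pointwise we have $|p-v_z|\ge|b-\beta|$ and $|q-\omega|^2\le(|q|-\beta)_+^2+2(1-k)|q|^2$. Moreover, for all $\beta\ge0$,

$$(|q|-\beta)_+^2-(b-\beta)^2\le(|q|-b)_+(|q|+b)=N_1(\sigma).$$

Indeed, if $b\ge|q|$, the left side is nonpositive. If $b<|q|$, the left side is nonincreasing in $\beta$ and equals the right side at $\beta=0$.

We conclude that $\langle N_1(\sigma)\rangle\ge-2(1-k)\langle|q|^2\rangle$, and we let $k\to1$. ∎

### B.2. The lower bound

For a parameter $\ell>0$, which acts as a price of the solid, define the following functions of $t$:

$$X=\sqrt{\frac{\ell}{aM}},\qquad s=rX,\qquad y=2aX,\qquad c=\ell-aX^2=\ell\Big(1-\frac1M\Big).$$

From (11) we obtain

$$\frac{X'}X=\frac{r(1-2r)h'}{2a}\ge0,\qquad y'=-sh',\qquad c'=s^2h',\qquad c(0)=0. \tag{13}$$

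In particular, $s$ is nondecreasing. Let

$$L_t(\sigma)=y(t)P(\sigma)+h(t)\,\varsigma\det\sigma+c(t).$$

By (12) and (13),

$$\mathbb S_R\sigma:\sigma+\ell\ge L_t(\sigma)+a(t)\big(P(\sigma)-X(t)\big)^2,\qquad \partial_tL_t(\sigma)=(\lambda_1-s)(\lambda_2-s)\,h'. \tag{14}$$

Fix $\bar t\in[0,T)$ and consider

$$\Psi(\sigma)=L_{\bar t}(\sigma)+\int_0^{\bar t}N_{s(t)}(\sigma)\,h'(t)\,dt. \tag{15}$$

Since $s$ is monotone, the set $\{t\le\bar t:s(t)>\lambda_2(\sigma)\}$ is an interval, possibly empty, with endpoints $t^*$ and $\bar t$. The second relation in (14) gives $\Psi(\sigma)=L_{t^*}(\sigma)$. Also $\Psi(0)=c(\bar t)-\int_0^{\bar t}s^2h'=0$. Therefore

$$\Psi(\sigma)\le\mathbb S_R\sigma:\sigma+\ell\quad\text{for all }\sigma,R,\qquad\Psi(0)=0. \tag{16}$$

On the other hand, $P$ is convex and the determinant is a null Lagrangian. Together with Lemma 3, this shows that every stress field with mean $\tau$ satisfies

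$$\langle\Psi(\sigma)\rangle\ge L_{\bar t}(\tau)\qquad\text{if }2s(\bar t)\le P(\tau). \tag{17}$$

Let $\tau\ne0$, the case $\tau=0$ being trivial, and let $\bar t\in\mathcal I(m)$. Choose $\ell$ so that

$$X(\bar t)=\frac{P(\tau)}{1-mM(\bar t)}. \tag{18}$$

The condition in (17) becomes $2r(\bar t)\le1-mM(\bar t)$, which is the definition of $\mathcal I(m)$. Since $\ell=aMX^2$, we also have

$$L_{\bar t}(\tau)-\ell(1-m)=h\,\varsigma\det\tau+2aXP(\tau)-aX^2(1-mM)=G_{\bar t}(\tau,m), \tag{19}$$

with all functions evaluated at $\bar t$. By (16), (17) and (19), every admissible stress with mean $\tau$, in every design of porosity $m$, has energy at least $G_{\bar t}(\tau,m)$. This proves the inequality "$\ge$" in (3).

### B.3. The optimal laminates

Let $0<m<1$ and $\tau\ne0$. We write $[\alpha,\beta]$ for $\operatorname{diag}(\alpha,\varsigma\beta)$. After a rotation and possibly a change of sign, $\tau=[\lambda_1,\lambda_2]$ with $\lambda_1\ge\lambda_2\ge0$.

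*Choice of the parameters.* The set

$$\Gamma=\{(t,\varrho):0\le t<T,\ r(t)\le\varrho\le r(t+)\}$$

is a monotone Lipschitz curve, parametrized by $t+\varrho$, that starts at $(0,0)$. We claim that it contains a point $(\bar t,\bar\varrho)$ with

$$\bar\varrho=\frac{\lambda_2}{\lambda_1+\lambda_2}\big(1-mM(\bar t)\big),\qquad mM(\bar t)<1. \tag{20}$$

If $\lambda_2=0$, take $(0,0)$. Otherwise, note that $M\to\infty$ at $T$, because $a\le T-t$ and $a'$ stays away from zero near $T$. The intermediate value theorem gives a solution of the equation in (20). At this solution $\bar\varrho>0$, since $\bar\varrho=0$ would force $M(\bar t)=1$ and then $m=1$. Hence $mM(\bar t)<1$.

From (20) we get $2\bar\varrho\le1-mM(\bar t)<1$. Thus $\bar t\in\mathcal I(m)$, and (4) holds at $\bar t$. Choose $\ell$ by (18).

On the arc of $\Gamma$ from $(0,0)$ to $(\bar t,\bar\varrho)$, put $s=\varrho X(t)$ and $\Lambda=(1-\varrho)X(t)$. Then $s$ increases continuously from $0$ to $\lambda_2$, and $\Lambda-s$ is bounded below by a positive constant. By Lemma 2 and (14), the stresses $[\Lambda,s]$ and $[s,\Lambda]$ are carried by pure solid states for which $J+\ell$ equals the value of $L_t$.

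*The staircase.* Partition the arc by points $j=0,\dots,n$, with small mesh. Start from the void, whose stress is $[s_0,s_0]=0$. Given a state with stress $[s_j,s_j]$, perform two steps:

1. Laminate it with the pure state $[\Lambda_j,s_j]$ to obtain the stress $[s_{j+1},s_j]$.
2. Laminate the result with the pure state $[s_{j+1},\Lambda_{j+1}]$ to obtain the stress $[s_{j+1},s_{j+1}]$.

At the end of the arc, $\Lambda_n=X(\bar t)-\lambda_2>\lambda_1$. A last lamination, with $[\Lambda_n,\lambda_2]$, therefore produces the stress $\tau$.

*Porosity.* The two steps multiply the porosity by

$$\Big(1-\frac{s_{j+1}-s_j}{\Lambda_j-s_j}\Big)\Big(1-\frac{s_{j+1}-s_j}{\Lambda_{j+1}-s_j}\Big).$$

As the mesh tends to zero, the product of these factors tends to $\exp\big(-2\int ds/(\Lambda-s)\big)$. Along $\Gamma$ we have $\Lambda-s=X-2s$, and (13) gives $dX/(\Lambda-s)=-dy/y$. Hence

$$-\frac{2\,ds}{\Lambda-s}=d\log\big((\Lambda-s)y\big).$$

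Since $y=2\ell/(MX)$, the quantity $(\Lambda-s)y$ equals $2\ell$ at the start of the arc. The limit of the product is thus the final value of $(\Lambda-s)/(MX)$. The last lamination multiplies it by $(\Lambda_n-\lambda_1)/(\Lambda_n-\lambda_2)$. By (18), the limiting porosity is

$$\frac{X(\bar t)-P(\tau)}{M(\bar t)X(\bar t)}=m.$$

*Energy.* Call $J'+\ell(1-m')-L_t(\tau')$ the $t$-defect of a state $(\tau',m',J')$. The void has zero $0$-defect. The function $L_t([\alpha,\beta])$ is affine in each of $\alpha,\beta\ge0$ separately. So laminating with a pure state of zero $t$-defect does not increase the absolute value of the $t$-defect.

Between steps 1 and 2 we pass from $t_j$ to $t_{j+1}$ at the stress $[s_{j+1},s_j]$. By (14), this changes the defect by at most

$$(s_{j+1}-s_j)^2\big(h(t_{j+1})-h(t_j)\big).$$

The sum of these errors tends to zero with the mesh. By (19), the limiting energy is $G_{\bar t}(\tau,m)$.

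*Conclusion.* Denote the right side of (3) by $\widehat G(\tau,m)$. Let $0\le m<m'\le m''<1$. Applying the construction at porosity $m'$ and using Lemma 1, we get $g(\tau,m)\le\widehat G(\tau,m')$.

Fix $t_1>0$ with $m''M(t_1)<1$. On $\mathcal I(m')$ we have

$$1-m'M\ge c_0:=\min\{1-m''M(t_1),\,1-\kappa(t_1)\}>0.$$

Moreover $\mathcal I(m')\subset\mathcal I(m)$, and $aM\le a(0)$ by (13). It follows that

$$\widehat G(\tau,m')\le\widehat G(\tau,m)+a(0)P(\tau)^2\,(m'-m)/c_0^2.$$

Letting $m'\downarrow m$ proves (3).

It remains to check that $G_{\bar t}(\tau,m)=\widehat G(\tau,m)$ for $m>0$. Fix $t\in\mathcal I(m)$ and the corresponding $\ell$ from (18). Apply (16) and (17) to the fields that realize the attainable state $(\tau,m,G_{\bar t}(\tau,m))$. In the limit, (19) gives $G_{\bar t}(\tau,m)\ge G_t(\tau,m)$.

Finally, $\widehat G(\tau,m')\to g(\tau,0)$ as $m'\downarrow0$. So the optimal state at $m=0$ is also a limit of finite laminates. ∎

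### B.4. Proof of Proposition 1

Let $\bar t$ and $\ell$ be as in Section B.3. Since $e$ is differentiable at $t_0$, we have $r(0+)=0$. Since $\det\tau\ne0$, we have $\bar\varrho>0$. Hence $\bar t>0$. Moreover $s(t)>0$ for $t>0$, and $s(t)\to0$ as $t\downarrow0$.

Consider a finite laminate $(\tau,m,J)$ with pure stresses $\sigma^i$ and weights $w_i$. Put $n(s)=\sum_iw_iN_s(\sigma^i)$. Lemma 3, applied to the approximating fields of Appendix A, gives $n(s(t))\ge0$ for $t\le\bar t$. By (15), (16) and (19),

$$J\ge g(\tau,m)+\int_0^{\bar t}n(s(t))\,h'(t)\,dt.$$

For small $s>0$, only the stresses with $\lambda_2(\sigma^i)\le0$ contribute to $n(s)$, and the void is among them. So $n$ coincides there with a quadratic polynomial whose leading coefficient is at most $-m$. This polynomial has at most two zeros. Therefore $n(s)>0$ for all sufficiently small $s>0$, and the integral is positive. ∎

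## Appendix C. Proof of Theorem 2

*Upper bound.* Fix $\delta>0$ and a pair $(\sigma,m)$ that satisfies the constraints and has finite energy. Such pairs exist, since one can take $m$ constant.

Let $\varepsilon>0$. By the Lebesgue and Vitali theorems, almost all of $\Omega$ is covered by disjoint squares $Q_i\Subset\Omega$, with centres $x_i$, on which the means of

$$|\sigma-\sigma(x_i)|^2,\qquad|m-m(x_i)|,\qquad|g(\sigma,m)-g(\sigma(x_i),m(x_i))|$$

are less than $\varepsilon$. The state $\big(\sigma(x_i),m(x_i),g(\sigma(x_i),m(x_i))\big)$ is attainable by Theorem 1 and Lemma 1; if $m(x_i)=1$, it is the void. Realize it in $Q_i$ with accuracy $\varepsilon$ by a field $\sigma^i$.

The field $\tilde\sigma$ that equals $\sigma+\sigma^i-\sigma(x_i)$ on each $Q_i$ belongs to $\Sigma$. It differs from $\sum_i\sigma^i\mathbf 1_{Q_i}$ by $O(\sqrt\varepsilon)$ in $L^2$. As $\varepsilon\to0$, the resulting design therefore has

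$$\mathcal J_\delta\le\int_\Omega g(\sigma,m)+o(1),\qquad\int_\Omega\chi\le V+o(1).$$

Remove any excess solid from the part where $|\tilde\sigma|$ is smallest. This costs at most $o(1)\|\tilde\sigma\|_{L^2}^2/(\delta V)$. Hence $\inf\mathcal J_\delta\le\int_\Omega g(\sigma,m)$ for every $\delta$.

*Lower bound.* Let $\delta_n\to0$. Take designs $(\chi_n,R_n)$ that are optimal up to $1/n$, with equilibrium stresses $\sigma_n$ and energy densities $f_n$. By the upper bound, $f_n$ is bounded in $L^1$ and $\sigma_n$ is bounded in $L^2$. Along a subsequence:

- $\sigma_n\rightharpoonup\sigma\in\Sigma$, generating a Young measure $(\nu_x)$;
- $1-\chi_n\rightharpoonup m$ weakly\*, with $\int_\Omega(1-m)\le V$;
- $f_n\,dx$ converges weakly\* to a measure whose absolutely continuous part has density $f$.

We use the following consequence of the decomposition and localization results of [25], applied to the divergence-free sequence $\sigma_n-\sigma$. For almost every $x$ there are periodic stress fields with mean $\sigma(x)$ whose distributions converge to $\nu_x$, when tested against continuous functions of at most quadratic growth.

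Fix $\varsigma$ and rational $\bar t$ and $\ell$. The function $\Psi$ in (15) is locally Lipschitz, has at most quadratic growth, and vanishes at $0$. So $\Psi(\xi)\le|\xi|^2/\delta_n+O(\delta_n)$ uniformly in $\xi$. Together with (16), this gives

$$f_n+\ell\chi_n+O(\delta_n)\ge\max\{\Psi(\sigma_n),0\}.$$

Passing to the limit and using (17), we obtain for almost every $x$

$$f(x)+\ell\,(1-m(x))\ge\int\Psi\,d\nu_x\ge L_{\bar t}(\sigma(x))\qquad\text{if }2s(\bar t)\le P(\sigma(x)).$$

The quantity $s(\bar t)$ is nondecreasing in $\bar t$ and in $\ell$, and $L_{\bar t}$ is continuous in both. Approximating from below, we extend the inequality between the outer terms to all real $\bar t$ and $\ell$.

Where $m(x)<1$, the choice (18) and identity (19) give $f\ge g(\sigma,m)$. Where $m(x)=1$, take $\bar t=0$ and let $\ell\to\infty$, for both signs $\varsigma$. This gives $\sigma(x)=0$, so again $f\ge g(\sigma,m)$.

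Thus $\int_\Omega g(\sigma,m)\le\liminf_n\inf\mathcal J_{\delta_n}$. With the upper bound, this proves the convergence and shows that $(\sigma,m)$ is a minimizer. ∎

## Appendix D. Proof of Theorem 3

The auxiliary notation in this appendix is independent of Appendix B.

### D.1. The hollow sphere

In the region $\varrho=|x|\ge1$, orient the axis of the material radially. A radial displacement $u(\varrho)$ has tangential strain $s=u/\varrho$ and radial strain $r=du/d\varrho$. The corresponding stresses are $\sigma_t=As+Br$ and $\sigma_r=2Bs+Cr$.

Let a prime denote the derivative with respect to $\zeta=\log\varrho$. Equilibrium reads $\sigma_r'=2(\sigma_t-\sigma_r)$. It is solved by

$$u=q\,\varrho^{(\gamma-1)/2}+p\,\varrho^{-(\gamma+1)/2},$$

and this solution satisfies

$$\sigma_r=3k_\circ(e^{-3\zeta})\,s. \tag{21}$$

In particular, $\sigma_r=0$ on the inner sphere.

Put $\theta=2s+r$, $D=s-r$ and $w=(A-B-C)/C>0$. Then $3s=\theta+D$ and

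$$s'=-D,\qquad\theta'=2ws,\qquad D'=-3D-2ws. \tag{22}$$

At $\zeta=0$ we have $r=-2Bs/C$, so $\theta(0)>0$ and $D(0)>0$ by (5). Since $CD=(C+2B)s-\sigma_r$, identity (21) shows that $D$ first vanishes at the point $\zeta_c$ defined by $e^{-3\zeta_c}=m_c$. On $[0,\zeta_c)$, the functions $s$ and $D$ decrease and $\theta$ increases. There we define

$$\mu=\frac{\sigma_t-\sigma_r}{2D}=\frac{C-B}2+\frac{wCs}{2D},\qquad Y=\sigma_r+4\mu s=C\theta+\frac{2wCs^2}D.$$

Differentiation, using (22), gives

$$\mu'=\frac{wY}{2D}>0,\qquad Y'=4\mu's,\qquad(Y\theta)'=12\mu's^2,\qquad(YD)'=-3YD. \tag{23}$$

Thus $YD=\ell e^{-3\zeta}$, where $\ell=Y(0)D(0)$. As $\zeta\uparrow\zeta_c$ we obtain

$$\mu\to\infty,\qquad\ell\,m_c=2wC\,s(\zeta_c)^2. \tag{24}$$

### D.2. Pointwise inequalities

For a symmetric $3\times3$ matrix $\xi$, let

$$\mathsf D(\xi)=\sqrt{3/2}\,|\operatorname{dev}\xi|,\qquad I_2(\xi)=\tfrac12\big((\operatorname{tr}\xi)^2-|\xi|^2\big)=\tfrac13\big((\operatorname{tr}\xi)^2-\mathsf D(\xi)^2\big).$$

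Define $L_\zeta(\xi)=2Y\operatorname{tr}\xi-4\mu I_2(\xi)-Y\theta$. By (23),

$$\partial_\zeta L_\zeta(\xi)=-4\mu'\,I_2(sI-\xi). \tag{25}$$

We claim that, for every $R$,

$$\mathbb E_R\xi:\xi\le L_\zeta(\xi)\ \text{ if }\operatorname{tr}\xi=\theta(\zeta),\qquad\qquad\ell\le L_0(\xi)\ \text{ if }\operatorname{tr}\xi=3s(0). \tag{26}$$

For the second inequality, $Y(0)=4\mu(0)s(0)$ gives $L_0(\xi)-\ell=\frac43\mu(0)\mathsf D(\xi)^2$.

For the first, we may take $R=I$, because $L_\zeta$ is isotropic. On trace-free matrices, the form $\mathbb E\eta:\eta$ has the eigenvalues

$$2C_{44},\qquad2C_{66},\qquad C-B+\tfrac13wC.$$

The number $\mu(0)$ is the last quotient in (5), and $\mu$ increases. So the first two eigenvalues are at most $2\mu$. So is the third, because $3s>D$.

Let $\xi_0=\operatorname{diag}(s,s,r)$. By the definition of $\mu$, we have $\operatorname{dev}(\mathbb E\xi_0)=2\mu\operatorname{dev}\xi_0$. Hence, on the hyperplane $\operatorname{tr}\xi=\theta$, the concave function $\mathbb E\xi:\xi-2\mu|\xi|^2$ is maximal at $\xi_0$. On the same hyperplane, $L_\zeta(\xi)-2\mu|\xi|^2$ is constant. Finally, $L_\zeta(\xi_0)=2s\sigma_t+r\sigma_r=\mathbb E\xi_0:\xi_0$. This proves (26).

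### D.3. The upper bound on $k^*$

Let $W(\xi)=I_2(\xi)$ if $\operatorname{tr}\xi>\mathsf D(\xi)$, and $W(\xi)=0$ otherwise. Thus $W$ is the second elementary symmetric function on the cone $\{\operatorname{tr}\xi>0,\ I_2(\xi)>0\}$, extended by zero. Faraco and Zhong [26] proved that $W$ is quasiconvex on symmetric matrices. Since $W$ is continuous and has quadratic growth, it follows that

$$\langle W(\xi+\nabla^2\psi)\rangle\ge W(\xi)\qquad\text{for all symmetric }\xi\text{ and all }\psi\in H^2_{\rm per}. \tag{27}$$

Fix a design of porosity $m$ and a point $\bar\zeta\in(0,\zeta_c)$. Bars denote values at $\bar\zeta$, and $\bar m=e^{-3\bar\zeta}$.

*A test strain.* Define $F$ by $F(D(\zeta))=\theta(\zeta)$ for $0\le\zeta\le\bar\zeta$, and extend it continuously by constants. By (22), its slope has absolute value at most $\max_{[0,\bar\zeta]}2ws/(3D+2ws)<1$.

For a periodic $\phi\in L^2$, solve $\Delta\psi=\phi-\langle\phi\rangle$ and put $\xi_\phi=\frac13\langle\phi\rangle I+\nabla^2\psi$. Then $\operatorname{tr}\xi_\phi=\phi$, and Parseval's identity gives $\|\mathsf D(\xi_\phi)\|_{L^2}=\|\phi-\langle\phi\rangle\|_{L^2}$. Since $\mathsf D$ is a seminorm, the contraction principle solves

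$$\phi=\chi\,F(\mathsf D(\xi_\phi))+3(1-\chi)\,s(0).$$

Let $\xi=\xi_\phi$. This is a compatible strain with mean $\varepsilon I$, and $\varepsilon>0$ because $\phi>0$.

*Its energy.* In the solid, let $\zeta^*\in[0,\bar\zeta]$ be the point at which $D(\zeta)$ is closest to $\mathsf D(\xi)$. Then $\operatorname{tr}\xi=\theta(\zeta^*)$. In the void, let $\zeta^*=0$. By (26),

$$\chi\,\mathbb E_R\xi:\xi+\ell(1-\chi)\le L_{\zeta^*}(\xi).$$

The number $\operatorname{tr}\xi+\mathsf D(\xi)$ equals $3s(\zeta^*)$ if $0<\zeta^*<\bar\zeta$. It is at least $3s(0)$ if $\zeta^*=0$, and at most $3\bar s$ if $\zeta^*=\bar\zeta$. For $\zeta\in(0,\bar\zeta)$, the inequality $\operatorname{tr}(s(\zeta)I-\xi)>\mathsf D(\xi)$ therefore holds exactly when $\zeta<\zeta^*$. By (25),

$$L_{\zeta^*}(\xi)=L_0(\xi)-4\int_0^{\bar\zeta}\mu'\,W(sI-\xi)\,d\zeta.$$

We average, using (27) and the fact that $I_2$ is a null Lagrangian on Hessians. This gives

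$$9k^*\varepsilon^2+\ell m\le\Phi(\varepsilon),\qquad\Phi(z):=L_0(zI)-12\int_0^{\bar\zeta}\mu'\,(s-z)_+^2\,d\zeta.$$

The function $\Phi$ is concave and of class $C^1$. For $z\le\bar s$ it equals

$$L_{\bar\zeta}(zI)=3\bar s\bar\sigma_r+\ell\bar m+6\bar\sigma_r(z-\bar s)-12\bar\mu(z-\bar s)^2.$$

For $z\ge\bar s$ it lies below its tangent at $\bar s$. By (21),

$$3\bar s\bar\sigma_r+6\bar\sigma_r(z-\bar s)=9k_\circ(\bar m)(2\bar sz-\bar s^2)\le9k_\circ(\bar m)z^2.$$

Combining these facts, we obtain

$$9\big(k^*-k_\circ(\bar m)\big)\varepsilon^2\le\ell(\bar m-m)-12\bar\mu\,(\bar s-\varepsilon)_+^2. \tag{28}$$

*The two regimes.* If $m>m_c$, choose $\bar m=m$. Then (28) gives $k^*\le k_\circ(m)$.

If $m\le m_c$, we may assume $k^*>k_\circ(m_c)$, since $k(m)\ge k_\circ(m_c)$. The left side of (28) is then positive. Let $\bar\zeta\uparrow\zeta_c$. Since $\bar\mu\to\infty$, inequality (28) forces $\liminf\varepsilon\ge s(\zeta_c)$. With (24), it follows that

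$$9\big(k^*-k_\circ(m_c)\big)\le\frac{\ell\,(m_c-m)}{s(\zeta_c)^2}=2(A-B-C)\Big(1-\frac m{m_c}\Big).$$

In both regimes, $k^*\le k(m)$.

### D.4. Sharpness

If $\sigma$ is admissible and $\langle\sigma\rangle=I$, then $\langle\sigma:(I+\nabla^{\rm s}v)\rangle=3$ for every periodic $v$. The Cauchy–Schwarz inequality gives

$$k^*\,\langle\mathbb S_R\sigma:\sigma\rangle\ge1. \tag{29}$$

Hence $g(I,m)\ge1/k(m)$. By (29), Lemma 1 and the continuity of $k$, it only remains to show that $(I,m,1/k(m))$ is attainable for $0<m<1$.

Let $m\ge m_c$. Fill all but a small part of $U$ with disjoint scaled copies of the hollow sphere $1\le\varrho\le m^{-1/3}$, including its cavity. Give each copy the stress of Section D.1. In the remainder put solid with the stress $\sigma_rI$, where $\sigma_r$ is the value at the outer radius. The tractions match, and the mean energy of each ball is $3s\sigma_r$. By (21), scaling gives the required state.

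Let $m<m_c$. We have just shown that the state $\big((C+2B)I,\ m_c,\ 3(C+2B)\big)$ is attainable. Under the strain $I$, the pure material has the stress $\operatorname{diag}(A+B,A+B,C+2B)$. In both states the energy equals the trace of the stress, and the two stresses differ by a singular matrix. Laminating them with weights $m/m_c$ and $1-m/m_c$ gives a state

$$\big(\operatorname{diag}(\alpha,\alpha,\beta),\ m,\ 9k(m)\big),\qquad2\alpha+\beta=9k(m).$$

Now laminate its rotations $\operatorname{diag}(\beta,\alpha,\alpha)$ and $\operatorname{diag}(\alpha,\beta,\alpha)$ with weights $\frac13$ and $\frac23$. The first entry of the resulting stress is $3k(m)$. Laminate the result, with equal weights, with its rotation that exchanges the last two axes. This gives $(3k(m)I,\ m,\ 9k(m))$, and scaling completes the proof. ∎
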